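# A Short Proof of the Optimal Rates of Convergence in Tensor Sobolev Space Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a regression function $f$ on $[0,1]^d$ have $p_i$ square integrable derivatives in the $i$-th variable, and let $T(f)$ be a partial derivative of $f$. Koo (1992) gave the optimal $L_2$ rate of convergence for estimating $T(f)$, together with a least squares spline estimator attaining it. We give a short, self-contained proof of both parts of this result. The lower bound uses a comparison of two distributions and Markov's inequality, and needs neither Fano's lemma nor a packing set. The upper bound uses no B-spline basis, quasi-interpolant or matrix concentration inequality.

**KEYWORDS:** Nonparametric regression, derivative estimation, anisotropic Sobolev space, least squares splines, Assouad's method.

## 1. INTRODUCTION.

Suppose that $f(x)=E(Y|X=x)$ is unknown and that a derivative $T(f)$ is to be estimated from $n$ independent copies of $(X,Y)$. Stone (1982) found the optimal rate when $f$ is equally smooth in all directions. Koo (1992) let the smoothness depend on the coordinate and measured it in $L_2$. His lower bound combines Fano's lemma with a packing argument adapted from Birgé (1983). His upper bound draws on three results of Koo (1990), among them the stability of spline projections in the uniform norm, and on the approximation theory in Schumaker (1981).

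Later work offers other routes to the lower bound. The usual one combines Fano's lemma with the Varshamov-Gilbert bound; see Tsybakov (2009, Chapter 2). Duchi and Wainwright (2013) replace the packing by a generalized Fano inequality and a bound on the size of high-dimensional balls; see also Gerchinovitz, Ménard and Stoltz (2020). The method of Assouad (1983) is more elementary, since it changes one binary coefficient at a time. However, it bounds an expected loss, whereas Koo's theorem requires a large loss with probability close to one. The conversion from expectation to probability in Ma, Verchand and Samworth (2024) is aimed at levels below $1/2$.

We keep Assouad's scheme and the bump functions of Stone and Koo, but let each coefficient take $k$ values. An estimator then identifies a given coefficient with probability $O(1/k)$. By Markov's inequality, it identifies half of them with probability $O(1/k)$, and the lower bound follows.

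For the upper bound there is now a general theory of least squares in linear spaces; see Stone (1994), Huang (1998), Cohen, Davenport and Leviatan (2013) and Belloni, Chernozhukov, Chetverikov and Kato (2015). The last two papers give rates in terms of the $L_2$ approximation error, as is needed here, by applying matrix inequalities to the empirical Gram matrix. To pass to derivatives, one adds an inverse inequality and a theorem on the simultaneous approximation of $f$ and $T(f)$ by splines.

We instead compare the estimator with a spline $r$ of degree less than $p_i$ in the $i$-th variable. Between knots, $r$ is annihilated by the derivatives that define the Sobolev norm, so $T(f-r)$ is bounded by rescaling the inequality that makes $T(f)$ square integrable. The rest of the error is a piecewise polynomial. We bound its derivative directly by its values at the sample points, by counting points in boxes.

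The contribution lies in the $k$-valued argument and in this arrangement of the upper bound. The individual lemmas are known in substance; each is credited where it appears and is proved here. Section 2 states the theorems and Section 3 proves them. One classical inequality is proved in the Appendix.

## 2. OPTIMAL RATES OF CONVERGENCE.

Write $\|\cdot\|$ for the $L_2$ norm on $\mathcal D=[0,1]^d$, $\|\cdot\|_Q$ for the $L_2$ norm on a set $Q$, and $D_i=\partial/\partial x_i$.

**Tensor Sobolev space.** *Fix positive integers $p_1,\dots,p_d$ and $C_1>0$. Let $W$ consist of the functions on $\mathcal D$ whose weak derivatives satisfy*
$$\|f\|_W=\|f\|+\sum_{i=1}^d\|D_i^{p_i}f\|<\infty,$$
*and put $\mathcal F=\{f\in W:\|f\|_W<C_1\}$.*

Let $T=D^m=D_1^{m_1}\cdots D_d^{m_d}$. The distribution of $X$ does not depend on $f$. Given $X=x$, the response has distribution $P_{f(x)}$, which may also depend on $x$ and has mean $f(x)$. The sample $(X_j,Y_j)$, $1\le j\le n$, has distribution $P_f$. We take $X$ to lie in $\mathcal D$. If it can fall outside, the proofs are unchanged once those observations are dropped from all sums of squares and the bump functions below are extended by zero.

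A positive sequence $\{b_n\}$ is a *lower rate of convergence* if
$$\lim_{c\to0}\liminf_n\inf_{\widehat T_n}\sup_{f\in\mathcal F}P_f\big(\|\widehat T_n-T(f)\|\ge cb_n\big)=1.$$
Estimators $\widehat T_n$ *achieve* the rate $\{b_n\}$ if
$$\lim_{c\to\infty}\limsup_n\sup_{f\in\mathcal F}P_f\big(\|\widehat T_n-T(f)\|\ge cb_n\big)=0.$$
They are *asymptotically optimal* if they achieve a lower rate.

The conditions are those of Koo (1992), with $K$ denoting Kullback-Leibler information.

**(i)** *For all $x$ and all $f_1,f_2\in\mathcal F$, $K(P_{f_1(x)},P_{f_2(x)})\le C_2|f_1(x)-f_2(x)|^2$.*

**(ii)** *$X$ has a density lying between two positive constants on $\mathcal D$.*

**(iii)** *For all $x\in\mathcal D$ and $f\in\mathcal F$, $\operatorname{Var}(Y|X=x)\le\sigma^2$.*

Put
$$\alpha=\sum_{i=1}^d\frac{m_i}{p_i},\qquad \beta=\sum_{i=1}^d\frac1{p_i},\qquad \gamma=\frac{1-\alpha}{2+\beta},\qquad h=n^{-1/(2+\beta)},$$
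so that
$$n^{-\gamma}=h^{1-\alpha},\qquad nh^2=h^{-\beta}.\tag{2.1}$$
The letter $C$ denotes positive constants, which may change between occurrences. They do not depend on $n$, $f$, the estimator, or the integer $k$ used below. We write $a\sim b$ when $b/C\le a\le Cb$.

**Theorem 1.** *Under Conditions (i) and (ii), $\{n^{-\gamma}\}$ is a lower rate of convergence for $T(f)$.*

We next describe the estimator. For given knots in $(0,1)$, the splines of order $q$ are the $q-2$ times continuously differentiable functions that are polynomials of degree less than $q$ between knots. Those of order one are the step functions. Place $\kappa_i$ knots on the $i$-th axis. For $q=(q_1,\dots,q_d)$, let $\mathcal T_q$ be the tensor product of the spline spaces of orders $q_i$. Its dimension is $J=N_1\cdots N_d$, where $N_i=\kappa_i+q_i$.

The knots cut $\mathcal D$ into open boxes, called *cells*, and derivatives of splines are computed cell by cell. Let $\widehat f_n$ be any measurable minimizer of $\sum_j\{Y_j-s(X_j)\}^2$ over $s\in\mathcal T_q$.

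**Theorem 2.** *Assume Conditions (ii) and (iii), and let $\alpha\le1$. For each $i$, suppose that $q_i\ge p_i$, that $N_i^{p_i}\sim n^{1/(2+\beta)}$, and that the ratio of the longest to the shortest knot interval is bounded. Then $T(\widehat f_n)$ achieves the rate $\{n^{-\gamma}\}$. With Condition (i), it is therefore asymptotically optimal.*

**Remark 1.** The requirement $\alpha\le1$ is implicit in Koo (1992), since otherwise $T(f)\notin L_2$ for some $f\in\mathcal F$. Indeed, if $T$ maps $W$ into $L_2$, it is bounded by the closed graph theorem. The functions in (3.1) below satisfy $\|T(\psi_v)\|/\|\psi_v\|_W\sim h^{1-\alpha}$, which forces $\alpha\le1$. Note also that $\gamma>0$ implies $m_i<q_i$ for all $i$, and then $T(\widehat f_n)$ is the weak derivative of $\widehat f_n$ on all of $\mathcal D$.

**Remark 2.** The original proof of Theorem 2 uses an approximation error of order $\sum_iN_i^{-p_i}$ in the uniform norm. That bound can fail on $\mathcal F$. For $d=p_1=q_1=1$ and equally spaced knots, a small multiple of $x^{3/4}$ lies in $\mathcal F$, but its uniform distance from $\mathcal T_q$ is of order $N_1^{-3/4}$. The proof below approximates $f$ only in $L_2$.

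## 3. PROOF

**Definition.** For probability measures $P\ll P'$, put $K(P,P')=E_P\log(dP/dP')$. In all other cases $K(P,P')=\infty$.

The first lemma is a special case of the Donsker-Varadhan inequality.

**Lemma 3.1.** *For every event $A$, $P(A)\le K(P,P')+2P'(A)$.*

**Proof.** We may assume that $K(P,P')<\infty$. By Jensen's inequality,
$$P(A)-K(P,P')=E_P\log\frac{e^{1_A}}{dP/dP'}\le\log E_{P'}e^{1_A}\le(e-1)P'(A).\qquad\square$$

**Proof of Theorem 1.** Let $M_i=\lceil h^{-1/p_i}\rceil$ and $M=M_1\cdots M_d$. Then $M_i\sim h^{-1/p_i}$, and $M\ge nh^2$ by (2.1). Cut $\mathcal D$ into boxes $Q_1,\dots,Q_M$ with sides $1/M_i$. Fix a smooth $\psi$ with compact support in $(0,1)^d$ and $\|T(\psi)\|>0$. Let $\psi_v$ be its copy supported in $Q_v$, obtained by translating and rescaling each coordinate. For every multi-index $\mu$,
$$\|D^\mu\psi_v\|=M^{-1/2}M_1^{\mu_1}\cdots M_d^{\mu_d}\,\|D^\mu\psi\|.\tag{3.1}$$

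For a positive integer $k$, define
$$f_\tau=\frac h{k^2}\sum_{v=1}^M\tau_v\psi_v,\qquad\tau\in\{1,\dots,k\}^M.$$
The supports are disjoint, so (3.1) gives $\|f_\tau\|_W\le C/k$. Take $k$ large enough, independently of $n$, that every $f_\tau$ lies in $\mathcal F$. If $\tau$ and $\tau'$ differ in one coordinate, then additivity of $K$ and Conditions (i) and (ii) give
$$K(P_{f_\tau},P_{f_{\tau'}})\le Cn\|f_\tau-f_{\tau'}\|^2\le\frac{Cnh^2}{k^2M}\le\frac C{k^2}.\tag{3.2}$$

Let $b=hk^{-2}\|T(\psi_v)\|$, which does not depend on $v$. By (3.1) and (2.1), $b\sqrt M\sim k^{-2}n^{-\gamma}$. Given an estimator $\widehat T_n$, consider the events
$$A_{v,j}=\big\{\|\widehat T_n-jhk^{-2}T(\psi_v)\|_{Q_v}<b/2\big\},\qquad1\le j\le k.$$
For fixed $v$ they are disjoint, by the triangle inequality. Fix also the coordinates of $\tau$ other than $\tau_v$, and write $P_j$ for $P_{f_\tau}$ when $\tau_v=j$. Lemma 3.1 and (3.2) give
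$$\frac1k\sum_{j=1}^kP_j(A_{v,j})\le\frac C{k^2}+\frac2k\sum_{j=1}^kP_1(A_{v,j})\le\frac Ck.\tag{3.3}$$

Now draw $\tau$ uniformly and then draw the sample from $P_{f_\tau}$. Let $Z$ be the number of $v$ for which $A_{v,\tau_v}$ occurs. By (3.3), $EZ\le CM/k$, so Markov's inequality gives $Z\le M/2$ with probability at least $1-C/k$. In that case
$$\|\widehat T_n-T(f_\tau)\|^2\ge(M-Z)\,b^2/4\ge Mb^2/8.$$
A supremum over $\mathcal F$ is at least an average over $\tau$. Hence, for every $n$ and every estimator,
$$\sup_{f\in\mathcal F}P_f\Big(\|\widehat T_n-T(f)\|\ge\frac{n^{-\gamma}}{Ck^2}\Big)\ge1-\frac Ck.$$
Since $k$ can be arbitrarily large, the theorem follows. $\square$

From now on the hypotheses of Theorem 2 are in force. The sides $\ell_1,\dots,\ell_d$ and the volume $|Q|$ of every cell $Q$ then satisfy
$$\ell_i^{p_i}\sim h,\qquad\ell_1^{m_1}\cdots\ell_d^{m_d}\sim h^\alpha,\qquad|Q|\sim h^\beta\sim1/J.\tag{3.4}$$

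The next lemma is the classical fact that makes the loss finite; see Besov, Il'in and Nikol'skii (1978).

**Lemma 3.2.** *If $\alpha\le1$ and $g\in W$, then $\|T(g)\|\le C\|g\|_W$.*

**Proof.** This is done in the Appendix, by reflection and Plancherel's theorem.

The following bound is due, with a better constant, to Sande, Manni and Speleers (2019). We give their induction in dual form.

**Lemma 3.3.** *Let $\delta_i$ be the length of the longest knot interval on the $i$-th axis. For any orders $q_i\ge p_i$ and any $f\in W$, some $s\in\mathcal T_q$ satisfies $\|f-s\|\le\sum_i\delta_i^{p_i}\|D_i^{p_i}f\|$.*

**Proof.** First let $d=1$. We show by induction on $q$ that
$$|\langle u,g\rangle|\le\delta^p\|u\|\,\|g^{(p)}\|\tag{3.5}$$
whenever $0\le p\le q$, $u\perp\mathcal T_q$ in $L_2$, and $g$ has $p$ derivatives in $L_2$. For $p=0$ this is the Cauchy-Schwarz inequality. For $p=q=1$, subtract from $g$ its value at the left end of each knot interval $I$. This leaves $\langle u,g\rangle$ unchanged. The remainder is bounded on $I$ by $|I|^{1/2}\|g'\|_I$, so its norm is at most $\delta\|g'\|$.

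For $q\ge2$ and $p\ge1$, put $w(x)=\int_0^xu$. Since $u\perp1$, we have $w(0)=w(1)=0$, and so $\langle u,g\rangle=-\langle w,g'\rangle$. Letting $g$ range over $\mathcal T_q$ in this identity shows that $w\perp\mathcal T_{q-1}$. The induction hypothesis for the pair $(w,w)$, with one derivative, gives $\|w\|\le\delta\|u\|$. For the pair $(w,g')$, with $p-1$ derivatives, it then gives (3.5).

Let $\Pi$ be the orthogonal projection onto $\mathcal T_q$. Taking $u=f-\Pi f$ and $g=f$ in (3.5) yields $\|f-\Pi f\|\le\delta^p\|f^{(p)}\|$.

For general $d$, let $\Pi_i$ be the univariate projection acting on $x_i$, and put $s=\Pi_1\cdots\Pi_df$. Then $f-s=\sum_i\Pi_1\cdots\Pi_{i-1}(f-\Pi_if)$, so $\|f-s\|\le\sum_i\|f-\Pi_if\|$. Apply the univariate bound on almost every line in the $i$-th direction and use Fubini's theorem. $\square$

Put $\|g\|_n^2=n^{-1}\sum_jg(X_j)^2$. Let $\mathcal P$ be the space of polynomials of degree less than $q_i$ in $x_i$ for each $i$. The next proof controls a polynomial by sample points in small boxes. Related arguments appear in Stone (1982, 1985) and, for deterministic points, in Cohen, Davenport and Leviatan (2013, Section 3).

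**Lemma 3.4.** *There are events $\Omega_n$, depending only on $X_1,\dots,X_n$, with $P(\Omega_n)\to1$ and the following property. On $\Omega_n$, every function $u$ that agrees on each cell with a member of $\mathcal P$ satisfies*
$$\|T(u)\|\le Ch^{-\alpha}\|u\|_n.$$

**Proof.** Since $\mathcal P$ has fixed finite dimension, $\sup_{\mathcal D}(|T(u)|+|\nabla u|)\le C\sup_{\mathcal D}|u|$ for $u\in\mathcal P$. Hence there is a fixed integer $L$ such that each $u\in\mathcal P$ varies by at most $\frac12\sup_{\mathcal D}|u|$ on any subcube of side $1/L$.

Cut every cell into $L^d$ open boxes by dividing each side into $L$ equal parts. Given $u$ as in the lemma and a cell $Q$, choose a box $B\subset Q$ with $\sup_B|u|=\sup_Q|u|$. Rescaling $Q$ to $\mathcal D$ and using (3.4), we obtain
$$h^\alpha\sup_Q|T(u)|\le C\sup_Q|u|\le2C\inf_B|u|.\tag{3.6}$$

Let $Z_B$ be the number of sample points in $B$. Its mean satisfies $\lambda_B\sim n|Q|\sim h^{-2}$, by Condition (ii), (3.4) and (2.1). Let $\Omega_n$ be the event that $Z_B\ge\lambda_B/2$ for all boxes. On $\Omega_n$, (3.6) gives
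$$h^{2\alpha}\|T(u)\|_Q^2\le C|Q|\inf_Bu^2\le C\frac{Z_B}n\inf_Bu^2\le\frac Cn\sum_{X_j\in Q}u(X_j)^2.$$
Summing over the cells proves the inequality.

Finally, Markov's inequality for $2^{-Z_B}$ gives
$$P(Z_B<\lambda_B/2)\le2^{\lambda_B/2}\Big(1-\frac{\lambda_B}{2n}\Big)^n\le(2/e)^{\lambda_B/2}.$$
There are at most $Ch^{-\beta}$ boxes, so $P(\Omega_n^c)\le Ch^{-\beta}\exp(-h^{-2}/C)\to0$. $\square$

**Proof of Theorem 2.** Let $f\in\mathcal F$. Apply Lemma 3.3 twice on the same knots, once with orders $q$ and once with orders $p=(p_1,\dots,p_d)$. By (3.4), this gives $s\in\mathcal T_q$ and $r\in\mathcal T_p$ with
$$\|f-s\|+\|f-r\|\le Ch.\tag{3.7}$$

Inside a cell $Q$ we have $D_i^{p_i}r=0$ for every $i$. Lemma 3.2 for $f-r$, rescaled to $Q$ by means of (3.4), therefore reads
$$h^\alpha\|T(f-r)\|_Q\le C\Big(\|f-r\|_Q+h\sum_i\|D_i^{p_i}f\|_Q\Big).$$
Squaring, summing over the cells and using (3.7), we find
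$$\|T(f-r)\|\le Ch^{1-\alpha}.\tag{3.8}$$

Next comes the usual bias-variance calculation at the sample points, as in Györfi, Kohler, Krzyżak and Walk (2002, Theorem 11.1). Condition on $X_1,\dots,X_n$, identify each function with its vector of values at these points, and put $\varepsilon_j=Y_j-f(X_j)$. Then $\widehat f_n=H(f+\varepsilon)$, where $H$ is the orthogonal projection of $R^n$ onto the vectors arising from $\mathcal T_q$. Consequently
$$\|\widehat f_n-f\|_n^2=\|Hf-f\|_n^2+\|H\varepsilon\|_n^2\le\|s-f\|_n^2+\|H\varepsilon\|_n^2.$$
The errors are conditionally independent and centered. By Condition (iii), the last term has conditional mean at most $\sigma^2\operatorname{tr}(H)/n\le\sigma^2J/n\le Ch^2$. By Condition (ii), $E\|g\|_n^2\le C\|g\|^2$ for every nonrandom $g$. Thus (3.7) yields
$$E\|\widehat f_n-r\|_n^2\le2E\|\widehat f_n-f\|_n^2+2E\|f-r\|_n^2\le Ch^2.\tag{3.9}$$

Since $p_i\le q_i$, Lemma 3.4 applies to $\widehat f_n-r$. Together with (3.8), it shows that on $\Omega_n$
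$$\|T(\widehat f_n)-T(f)\|\le Ch^{-\alpha}\big(\|\widehat f_n-r\|_n+h\big).$$
By (3.9), (2.1) and Markov's inequality, for every $c>0$,
$$\sup_{f\in\mathcal F}P_f\big(\|T(\widehat f_n)-T(f)\|\ge cn^{-\gamma}\big)\le P(\Omega_n^c)+\frac C{c^2}.$$
Let $n\to\infty$ and then $c\to\infty$. $\square$

## APPENDIX

**Proof of Lemma 3.2.** We use the reflection of Hestenes (1941). Given a positive integer $p$, choose $c_1,\dots,c_p$ to solve the Vandermonde system $\sum_jc_j(-1/j)^l=1$, $0\le l<p$. Extend a function $u$ from $(0,1)$ to $(-1,2)$ by
$$u(-t)=\sum_{j=1}^pc_ju(t/j),\qquad u(1+t)=\sum_{j=1}^pc_ju(1-t/j),\qquad0<t<1.$$
If $u$ has $p$ derivatives in $L_2$, the derivatives of order less than $p$ match at $0$ and at $1$. Multiply by a fixed smooth function that equals one on $[0,1]$ and has compact support in $(-1,2)$, and call the result $\Lambda u$. Then
$$\|\Lambda u\|_R\le C\|u\|,\qquad\|(\Lambda u)^{(p)}\|_R\le C\sum_{l=0}^p\|u^{(l)}\|\le C\big(\|u\|+\|u^{(p)}\|\big).$$
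The last step follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $p$.

Let $\Lambda_i$ be this operator acting on $x_i$, with $p=p_i$, and put $G=\Lambda_1\cdots\Lambda_dg$. The $\Lambda_j$ are bounded in $L_2$ and commute with one another, and $\Lambda_j$ commutes with $D_i$ when $j\ne i$. Hence $G$ extends $g$ and
$$\|G\|_{R^d}+\sum_i\|D_i^{p_i}G\|_{R^d}\le C\|g\|_W.$$
Put $\rho(\xi)=\max(1,|\xi_1|^{p_1},\dots,|\xi_d|^{p_d})$. Then $|\xi_1^{m_1}\cdots\xi_d^{m_d}|\le\rho(\xi)^\alpha\le\rho(\xi)$. Writing $\widetilde G$ for the unitary Fourier transform of $G$, we conclude from Plancherel's theorem that
$$\|T(g)\|\le\|T(G)\|_{R^d}\le\|\rho\widetilde G\|_{R^d}\le\|G\|_{R^d}+\sum_i\|D_i^{p_i}G\|_{R^d}\le C\|g\|_W.\qquad\square$$
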